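# When Is Search Better than Best-of-N? Coverage, Process Reward Error, and Optimal Compute in Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-N sampling needs about $C$ responses to find a correct one. Here $C$ is the base policy's *coverage* coefficient, which can be exponential in the response length $H$. Tree search with a process reward model (PRM) promises to do better, but training only controls the PRM's average error on prefixes drawn from the base policy. We determine how much compute this guarantee saves, for every proper loss and a wider family of convex error measures. Let $\varepsilon$ be the PRM's error summed over steps, and let $A$ be the action-level coverage.

1. The optimal query complexity, over all adaptive search algorithms, equals an explicit quantity that we call the *blackout number*, up to $\mathrm{poly}(H,A)$ and logarithmic factors. It is $C^2\varepsilon$ for square loss and $\exp\sqrt{2C\varepsilon\ln A}$ for log loss, both capped at $C$. At $\varepsilon=1/C$, no search method essentially improves on Best-of-N under square loss, while polynomially many queries suffice under log loss.
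2. A single algorithm, `BestRecentRank`, attains this bound for all error measures at once. It uses only the order of the PRM's scores, never backtracks, and tolerates an imperfect outcome reward model.

As consequences, PRMs with small log loss allow the regret of inference-time pessimism to be reached with compute *polylogarithmic* in coverage. Training a PRM by least squares can require quadratically more rollouts than training it by cross-entropy.

## 1 Introduction

There are two common ways to spend extra computation on a prompt. *Selection* methods, such as Best-of-N, draw complete responses and keep one. *Search* methods score partial responses with a PRM and concentrate their samples on promising prefixes (Lightman et al., 2023; Snell et al., 2024).

Selection is well understood. Huang et al. (2025) showed that it is governed by two numbers: the mean squared error $\varepsilon_{\rm RM}^2$ of the reward model under the base policy, and the coverage coefficient $C$ of the comparator policy. Their algorithm reaches any regret $\Delta\gtrsim\sqrt{C\varepsilon^2_{\rm RM}}$ with $\widetilde O(C/\Delta)$ responses, and smaller regret is impossible in general. They ask whether better methods become available once the base policy is no longer treated as a black box.

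The factor $C$ makes selection impractical on hard prompts, and search with exact values removes it. Real PRMs, however, are fitted by regression on rollouts, using square loss (Mudgal et al., 2024) or cross-entropy (Wang et al., 2024). Regression controls the error on typical prefixes, while the purpose of search is to reach atypical ones. It is therefore unclear how much a well-trained PRM is worth.

**Our framework.** We keep the base-policy error model of Huang et al. (2025) and give the algorithm access to prefixes.

> **Inference-Time Search.** The algorithm may query the base policy $\pi_{\rm ref}$ and a PRM $\widehat V$ at any prefix, and an outcome reward model $\widehat r$ at any response. Both models are accurate only on average under $\pi_{\rm ref}$. The goal is to return a response with high true reward $r^\star$.

We study two questions.

- **Q1: Compute.** How many queries does the best search algorithm need, given the size of the PRM's error and the loss in which it is measured?
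- **Q2: Regret.** Can an algorithm attain this cost without knowing the loss or the error, and without exploiting the mistakes of $\widehat r$?

### 1.1 Contributions

**A skyline for compute (Section 2).** A *blackout* is a run of steps during which the PRM cannot distinguish a path to success from its competitors. We compute the longest blackout that a given error budget can pay for. This yields a lower bound for every algorithm, including those with backtracking, lookahead, and access to the true reward.

**The choice of loss matters exponentially (Section 3).** We evaluate the bound for the standard error measures. Dividing the square loss by four divides the cost of search by four. Dividing the log loss by four takes the square root of that cost.

**An optimal algorithm (Section 4).** `BestRecentRank` matches the lower bound for every error measure. Thus no pattern of PRM errors is much worse than a blackout. For real-valued rewards, the algorithm attains the regret guarantee of Huang et al. (2025) with the factor $C$ in compute replaced by $\mathrm{poly}(H,A,1/\Delta,\log C)$.

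**Consequences for training (Section 5).** For a well-specified finite class, cross-entropy training supports polynomial-cost search after about $C$ rollouts. Least squares can need about $C^2$.

### 1.2 Related Work

Huang et al. (2025) and Sriraman and Block (2026) analyze selection among complete responses. Botta et al. (2025) show that prefix verifiers can give exponential savings. He et al. (2026) analyze beam search guided by the base policy's likelihoods.

The closest results concern sampling with imperfect PRMs. Rohatgi et al. (2025) analyze a backtracking random walk under multiplicative error bounds. Golowich et al. (2026) analyze sequential Monte Carlo (SMC) under action-level coverage, together with a $\chi^2$ or tail bound between the true and PRM-tilted prefix distributions. Their tail bound and Markov's inequality give a cost of $\mathrm{poly}(H,A)\,e^{O(C\varepsilon)}$ for log loss. We show that the optimal exponent is $\sqrt{2C\varepsilon\ln A}$. Under square or Hellinger error, both earlier algorithms can fail at every budget on instances where the optimal cost is polynomial (Example 3.2). To our knowledge, matching bounds in terms of base-policy error were not known for any of these measures.

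Several of our ingredients are classical. Splitting with importance weights appears in Aldous and Vazirani (1994) and Huber and Kim (1996). Sampling in proportion to weight divided by rank is sensitivity sampling (Langberg and Schulman, 2010) for threshold functions. Postponing pruning decisions is familiar in SMC (Lin et al., 2013). Log loss is known to have statistical advantages when values are small (Foster and Krishnamurthy, 2021), and Zhou et al. (2025) use distributional value models to guide language models. Our contribution is the matching conversion from prediction error to search cost.

## 2 A Statistical Framework for Inference-Time Search

We fix a prompt and omit it from the notation. A response is a string $y\in\mathcal T^H$, where $\mathcal T$ is a finite set of tokens or reasoning steps. For a policy $\pi$, write $J(\pi)=\mathbb E_\pi[r^\star]$ and $\mathcal C^\pi=\mathbb E_{y\sim\pi}[\pi(y)/\pi_{\rm ref}(y)]$.

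Except in Section 4.3, the true reward $r^\star(y)\in\{0,1\}$ indicates correctness. The *value* of a prefix $z$ is
$$V(z)=\pi_{\rm ref}(r^\star=1\mid z).$$
The comparator is $\pi^\star=\pi_{\rm ref}(\cdot\mid r^\star=1)$, so regret is the probability of returning an incorrect response. Its coverage coefficient is $C=\mathcal C^{\pi^\star}=1/V(\emptyset)$, and its prefix probabilities are
$$\pi^\star(z)=C\,V(z)\,\pi_{\rm ref}(z).\tag{1}$$

A PRM cannot help if all the difficulty lies in one step. We therefore adopt the following condition from Golowich et al. (2026) throughout.

**Assumption 2.1 (Action-level coverage).** For an integer $A\ge2$, we have $V(za)\le A\,V(z)$ whenever $\pi_{\rm ref}(za)>0$.

**Reward model quality.** The outcome error is $\varepsilon_{\rm RM}^2=\mathbb E_{\pi_{\rm ref}}(\widehat r-r^\star)^2$. The PRM assigns a score $\widehat V(z)\in[0,1]$ to each proper prefix. We allow its error to be measured in many ways.

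**Definition 2.2 (Error measure).** An *error measure* is a function $D:[0,1]^2\to[0,\infty]$ of a true value $v$ and a score $s$ such that:

- $D(v,v)=0$, and $D(v,s)$ is convex in $v$;
- $D(v,s)$ does not decrease as $s$ moves away from $v$ in either direction;
- $D(0,\tfrac12)\le1$ and $D(1,\tfrac12)\le1$ (a normalization).

The PRM has *error at most* $\varepsilon$ if
$$\sum_{h=1}^{H-1}\mathbb E_{y\sim\pi_{\rm ref}}\,D\big(V(y_{1:h}),\widehat V(y_{1:h})\big)\le\varepsilon.\tag{2}$$

After scaling, this includes the excess risk of every proper loss that is finite at the prediction $\frac12$. For such a loss, the left side of (2) is the excess risk of regressing the outcome on the prefixes of a base rollout.

**Definition 2.3 (Prefix queries).** A query at a proper prefix $z$ returns $\widehat V(z)$ and the next-token distribution $\pi_{\rm ref}(\cdot\mid z)$. A query at a response $y$ returns $\widehat r(y)$. Queries may be arbitrary and adaptive.

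Our algorithm needs only a sample from each next-token distribution. With $\widehat r=r^\star$, Best-of-N succeeds with constant probability using $O(HC)$ queries.

### 2.1 A Skyline for Compute: The Price of a Blackout

Suppose the PRM gives one score $s$ to prefixes of value $u$ and to prefixes of value $v>u$. By (1), a unit of comparator mass at value $v$ occupies base mass $1/(Cv)$. This suggests pricing the confusion, in units of $1/C$, at
$$d(u,v)=\inf_{s\in[u,v]}\left\{\frac{D(u,s)}{u}+\frac{D(v,s)}{v}\right\}.$$
Values grow by at most a factor $A$ per step. A prefix must therefore be hidden for $k$ steps to become $A^k$ times better than it looks.

**Definition 2.4 (Blackout number).** The price of a blackout of length $k\geq 0$ is
$$\Psi(k)=\inf_{1/C\le u\le A^{-k}}\ \sum_{i=1}^k d(u,uA^i),$$
with $\Psi(k)=\infty$ when $A^k>C$. Let $k^\star=\max\{k:\Psi(k)\le C\varepsilon\}$. The *blackout number* is $\mathsf B=A^{k^\star}$.

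**Theorem 2.5 (Lower bound).** Fix any error measure, $C\ge2$ and $\varepsilon>0$. Let $G=\lceil\log_AC\rceil$ and $R=\lceil\log_2(2+2G^2/\varepsilon)\rceil$, and suppose $H\ge(R+2)G$. For every randomized algorithm making at most $Q$ queries, there is an instance with coverage $C$, PRM error at most $\varepsilon$, and $\widehat r=r^\star$, on which its success probability is at most
$$\frac{4GRA^2\,(Q+1)}{\mathsf B}.$$

The instance hides a secret string, as is standard in planning lower bounds (e.g., Du et al., 2020). The additional idea is to give the competing prefixes repeated second chances. Their value then stays at $u$ instead of dropping to zero, which lowers the price of hiding the secret to essentially $\Psi$.

**Additional notation.** The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in the problem parameters, including $C$.

## 3 Understanding Process Reward Error: Guarantees and Limitations

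### 3.1 The Blackout Number of Standard Losses

**Proposition 3.1.** After clipping to $[1,C]$, each entry of the last column equals $\mathsf B$ up to a factor $A^{O(1)}$. In the third row, the implied constant depends on $q$.

| Error measure | $D(v,s)$ | Blackout number |
|---|---|---|
| Classification | $\lvert 2v-1\rvert\cdot\mathbf 1\{(v>\frac12)\ne(s>\frac12)\}$ | $C$ |
| Square loss | $(v-s)^2$ | $C^2\varepsilon$ |
| Power $q>1$ | $\lvert v-s\rvert^q$ | $C\,(C\varepsilon)^{1/(q-1)}$ |
| Absolute or Hellinger | $\lvert v-s\rvert$ or $(\sqrt v-\sqrt s)^2$ | $A^{C\varepsilon}$ |
| Log loss | $v\ln\frac vs+(1-v)\ln\frac{1-v}{1-s}$ | $\exp\sqrt{2C\varepsilon\ln A}$ |
| Relative square | $(v-s)^2/s$ | $(C\varepsilon)^2$ |

The natural scale for comparison is $\varepsilon=1/C$, the error at which the regret bound $\sqrt{C\varepsilon^2_{\rm RM}}$ for selection first becomes informative. At this scale, square loss allows the PRM to be useless, and Best-of-N is optimal up to polynomial factors in $H$ and $A$. The same numerical error in log loss gives $\mathsf B=A^{O(1)}$.

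The difference comes from small values. For $v\gg u$, square loss has $d(u,v)\approx v$, so the early steps of a solution are almost free to hide. Log loss has $d(u,v)\approx\ln(v/u)$ at every scale, so each additional hidden step costs more than the last.

### 3.2 Following the Scores Is Not Enough

**Example 3.2.** Let the first token be a fair coin, with value $2/C$ on heads and $0$ on tails. Let the PRM swap these two values and be exact elsewhere. Its square error is $4/C^2$ and its Hellinger error is $2/C$, so $\mathsf B=A^{O(1)}$ under either measure.

Value-weighted decoding and the random walk of Rohatgi et al. (2025) never move to a prefix with score zero, so they never succeed. SMC with $N$ particles discards heads unless all its particles start with heads. Its success probability is at most $2^{-N}$.

An optimal algorithm must therefore survive steps at which the PRM is entirely wrong. It must also prune aggressively enough to gain an exponential factor overall.

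## 4 An Optimal Algorithm: Best Recent Rank

### 4.1 The `BestRecentRank` Algorithm

The algorithm maintains $N$ weighted prefixes, called particles. A particle's weight estimates the base probability that it represents. Its *rank* at step $j$ is the total weight of the particles that scored at least as well at that step, so a small rank is good. Each particle is judged by its best rank over the last $\log_2N$ steps.

> **Algorithm 1: `BestRecentRank`**
>
> **Input:** width $N\ge2$ and an upper bound $\bar C\ge C$.
>
> Set $L=\lceil\log_2N\rceil$ and $I_h=\{j:\max(0,h-L+1)\le j\le h\}$. Start with $N$ empty prefixes $z^i$, each of weight $w_i=1/N$.
>
> **For** $h=0,\dots,H-1$:
>
> 1. Let $W=\sum_iw_i$. For each $i$, compute
> $$t_i=\frac W{\bar C}+\min_{j\in I_h}\ \sum_{l=1}^Nw_l\,\mathbf 1\big\{\widehat V(z^l_{1:j})\ge\widehat V(z^i_{1:j})\big\}.$$
> Let $S=\sum_iw_i/t_i$.
> 2. Form $N$ new particles independently. For each, choose a parent $i$ with probability $w_i/(St_i)$, append a token $a\sim\pi_{\rm ref}(\cdot\mid z^i)$, and assign weight $St_i/N$.
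>
> **Return** a particle with $\widehat r\ge\frac12$, chosen with probability proportional to its weight. If there is none, return any particle.

The algorithm makes at most $(H+1)N$ queries in $H+1$ parallel rounds. It does not know $D$, $\varepsilon$, $\varepsilon_{\rm RM}$ or $A$. Its behavior is unchanged by any strictly increasing recalibration of the scores, even one that depends on the step.

### 4.2 Theoretical Guarantees

The input $\bar C$ enters only through the logarithmic factor $\iota=L^2(2+\log_2\bar C)^2$.

**Theorem 4.1 (Guarantee for `BestRecentRank`).** Suppose the PRM has error at most $\varepsilon$ under some error measure. For every $k\ge1$ with $\Psi(k)>C\varepsilon$, the output law $\widehat\pi$ of Algorithm 1 satisfies
$$J(\pi^\star)-J(\widehat\pi)\ \le\ \Big(1-\frac{C\varepsilon}{\Psi(k)}\Big)^{-1}\Big(16\,C\varepsilon_{\rm RM}^2+\frac{96\,\iota HA^{k+1}}N\Big).\tag{3}$$
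In particular,
$$J(\pi^\star)-J(\widehat\pi)\ \le\ (k^\star+2)\Big(16\,C\varepsilon_{\rm RM}^2+\frac{96\,\iota HA^{3}\,\mathsf B}N\Big).\tag{4}$$

Since $k^\star\le\log_2C$, combining (4) with Theorem 2.5 answers Q1.

**Corollary 4.2 (Optimal compute).** Fix any error measure, let $H$ be as in Theorem 2.5, and let $\widehat r=r^\star$. The minimax number $Q^\star$ of queries needed to succeed with probability $\frac12$ satisfies
$$\widetilde\Omega\big(\mathsf B/A^2\big)\ \le\ Q^\star+1\ \le\ \widetilde O\big(H^2A^3\,\mathsf B\big).$$

**Scaling and overoptimization.** The two reward models play different roles. The PRM's error determines how large $N$ must be, but it creates no floor on regret. Taking $A^k>C$ in (3) shows that the limiting regret as $N\to\infty$ is at most $16C\varepsilon_{\rm RM}^2$, even if the PRM steers the search toward the false positives of $\widehat r$. The algorithm is thus scaling-monotonic in the sense of Huang et al. (2025). The weights provide this protection: false positives may fill most of the population, but their expected total weight is their base probability.

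**Overview of analysis.** Call a correct response *visible* if, at every step, one of its recent ranks under the base policy is at most $2A^k/(CV)$, where $V$ is its current value. The proof has two parts.

The first is a charging argument. A valuable prefix can have a poor rank for only two reasons: its own score is too low, or many worse prefixes have scores that are too high. The two terms of $d(u,v)$ price these possibilities. Assumption 2.1 then shows that each invisible response is charged at least $\Psi(k)$, while the average charge is at most $C\varepsilon$.

The second is a martingale argument. No single particle carries much of the probability of reaching a visible response, so resampling is unlikely to lose much of that probability.

### 4.3 Real-Valued Rewards and Arbitrary Comparators

Now let $r^\star\in[0,1]$. A model of the mean reward is no longer sufficient. For example, let the reward be $\frac12$ everywhere, except that after one secret prefix the last token gives $0$ or $1$ with equal probability. Every proper prefix then has mean reward $\frac12$.

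We instead use a PRM that predicts the distribution of the reward. For $\Delta\in(0,1]$ and each threshold $\lambda\in\{0,\Delta,2\Delta,\dots\}\cap[0,1]$, let $\widehat V_\lambda$ be a PRM for the binary reward $\mathbf 1\{r^\star\ge\lambda\}$.

We make two changes to Algorithm 1. The minimum defining $t_i$ also ranges over $\lambda$. The output is drawn from the final particles by the $\chi^2$-regularized rule of Huang et al. (2025), with our weights as the base measure:
$$\widehat p=\arg\max_{p}\Big\{\sum_ip_i\,\widehat r(z^i)-\frac\beta2\sum_i\frac{p_i^2}{w_i}\Big\},\tag{5}$$
where $p$ ranges over probability vectors.

**Theorem 4.3.** Suppose each threshold reward satisfies Assumption 2.1, and each $\widehat V_\lambda$ has log-loss or Hellinger error at most $\varepsilon$. Let $C\ge1$ and
$$\Delta\ge\sqrt{C\max\{\varepsilon_{\rm RM}^2,\varepsilon\}}.$$
Set $\bar C=C/\Delta^2$ and $\beta=\Delta/C$, and take $N\ge384\,\iota HA^8/\Delta^3$. Then $J(\pi)-J(\widehat\pi)\le8\Delta$ for every policy $\pi$ with $\mathcal C^\pi\le C$.

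This costs $\widetilde O(H^2A^8/\Delta^3)$ queries, compared with $\widetilde O(HC/\Delta)$ for inference-time pessimism. No such guarantee is possible under square loss. There, Theorem 2.5 with $\varepsilon=\Delta^2/C$ requires $\widetilde\Omega(\Delta^2C/A^3)$ queries even for regret $\frac12$.

## 5 Consequences for Training

The gap between the two losses also occurs for models produced by empirical risk minimization. We return to binary rewards, with $\widehat r=r^\star$. Draw $n$ independent examples, each consisting of a random prompt, a base rollout and its reward. Fit a PRM from a finite class $\mathcal V$ containing $V$ by minimizing the loss summed over all examples and all steps $1\le h<H$.

**Theorem 5.1.**

1. *(Cross-entropy.)* Let $n\ge2HC\ln(|\mathcal V|/\delta)/\delta$. With probability at least $1-\delta$, the following holds outside a set of prompts of probability $\delta$. If the prompt has coverage at most $C$, Algorithm 1 succeeds with probability at least $\frac12$ using $\widetilde O(H^2A^8)$ queries.
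2. *(Least squares.)* There are absolute constants $c_0,c_1>0$ with the following property. Let $C\ge 2$, $n\ge c_1$ and $H\ge c_1\ln C\cdot\ln(Hn)$. Fix an algorithm that accesses the problem only through $Q\geq 1$ prefix queries. There is a problem with $|\mathcal V|=2$ and two equally likely prompts of coverage at most $C$ such that, with probability at least $c_0$ over training, the algorithm's success probability on the first prompt is
$$\widetilde O\Big(\frac{A^3Q}{\min\{C,\ C^2/(Hn)\}}\Big).$$

## 6 Conclusion

The worst-case cost of search with a learned PRM is set by the longest blackout that its error can pay for, and one rank-based algorithm attains this cost for every error measure. Whether search can improve substantially on Best-of-N depends on how the error measure treats small values. Three questions remain.

- *Polynomial factors.* Our bounds differ by $\widetilde O(H^2A^5)$. They identify the exponential behavior, but say little when $C$ is a small polynomial in $H$.
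- *Rare large jumps.* Assumption 2.1 is a worst-case condition. A finer theory would exploit the fact that only a few steps of a response may be difficult.
- *Other training distributions.* We measure error under the base policy. Retraining on prefixes generated by the search may change the price of a blackout.

# Appendix: Proofs

## A Proofs from Section 2

### A.1 Supporting Lemma

**Lemma A.1.** Every error measure has the following properties.

(a) If $s\le v\le v'$ and $v>0$, then $D(v,s)/v\le D(v',s)/v'$.

(b) If $u'\le u\le s$, then $D(u,s)\le D(u',s)$.

(c) The ratio $\Psi(k)/k$ is non-decreasing in $k\ge1$.

**Proof.** Part (a) is trivial when $v=s$. Otherwise, convexity and $D(s,s)=0$ give
$$D(v,s)\le\frac{v-s}{v'-s}D(v',s)\le\frac v{v'}D(v',s).$$
Part (b) follows from convexity in the same way.

For (c), we first show that $d(u,v)$ is non-decreasing in $v$. Let $u\le v\le v'$ and $s'\in[u,v']$, and put $s=\min\{s',v\}$. Then $D(u,s)\le D(u,s')$. Also $D(v,s)/v\le D(v',s')/v'$, by (a) if $s=s'$, and because the left side vanishes otherwise. Hence $d(u,v)\le d(u,v')$.

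The terms in the sum defining $\Psi(k)$ are therefore non-decreasing in $i$, so their average is non-decreasing in $k$. The range of $u$ only shrinks as $k$ grows. ∎

### A.2 Proof of Theorem 2.5

Write $k=k^\star$. If $k=0$, the stated bound exceeds one. Otherwise, let $m=\lceil\log_A(4k)\rceil\ge1$ and $\ell=k-1-m$. Since $k\le G$,
$$A^{-\ell}=A^{m+1}/\mathsf B\le4GA^2/\mathsf B.\tag{6}$$
If $\ell\le0$, the bound is again trivial, so assume $\ell\ge1$.

By Lemma A.1(c), $\Psi(k-1)\le(1-\frac1k)C\varepsilon$. We can therefore choose $u\in[1/C,A^{-(k-1)}]$ and scores $s_i\in[u,uA^i]$ with
$$\sum_{i=1}^{k-1}\Big(\frac{D(u,s_i)}u+\frac{D(uA^i,s_i)}{uA^i}\Big)\le\Big(1-\frac3{4k}\Big)C\varepsilon.\tag{7}$$

**The instance.** Let $\mathcal T=\{1,\dots,A\}$ and fix a secret $\sigma\in\mathcal T^\ell$. A *dead* prefix continues with uniform tokens and has reward zero.

A *gate* of probability $\alpha\in[1/C,1]$ consists of $G$ steps. At each step, token $1$ has probability $\alpha^{1/G}\ge1/A$. The other tokens share the remaining probability and make the prefix dead.

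A response begins with a gate of probability $1/(2uC)$. It then plays up to $R$ rounds, each of which starts with a *block* of $\ell$ uniform tokens.

- If the block equals $\sigma$, the response enters a final gate. This gate has probability $u+uA^\ell$ in rounds $t<R$, and $2uA^\ell$ in round $R$. A response that passes it is padded with uniform tokens and has reward one.
- If the block differs from $\sigma$ and $t<R$, one more step is played. It leads to the next round with probability $\frac12$, and otherwise makes the prefix dead.
- If the block differs from $\sigma$ in round $R$, the prefix is dead.

All gate probabilities lie in $[1/C,1]$, because $u\ge1/C$ and $2uA^\ell\le uA^{k-1}\le1$. The construction uses at most $2G+R(\ell+1)\le H$ steps.

**Values.** By backward induction, each round starts at value $2u$. Indeed, in round $R$, a prefix matching the first $i$ tokens of $\sigma$ has value $2uA^i$. In an earlier round, a prefix that has departed from $\sigma$ has value $u$, and one matching the first $i$ tokens has value $u+uA^i$.

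Hence $V(\emptyset)=1/C$. No step multiplies the value by more than $A$, so Assumption 2.1 holds.

**The PRM and its error.** For a prefix that has entered round $t$ and ends at position $i\in\{1,\dots,\ell\}$ of its block, set $\widehat V=s_{i+m}$ if $t<R$, and $\widehat V=\frac12$ if $t=R$. Everywhere else, set $\widehat V=V$.

Consider position $i$ in a round $t<R$, and write $v=uA^{i+m}$ and $s=s_{i+m}$. The matching value $u+uA^i$ is a convex combination of $u$ and $v$, with weight $uA^i/(v-u)$ on $v$. Conditional on entering the round, a match has probability $A^{-i}$. By convexity, the conditional expected error is at most
$$D(u,s)+\frac u{v-u}D(v,s)\ \le\ \frac u{1-A^{-m}}\Big(\frac{D(u,s)}u+\frac{D(v,s)}v\Big).$$

Round $t$ is entered with probability at most $2^{-t}/(uC)$. Sum over $t<R$ and $i\le\ell$, and use (7) and $A^{-m}\le1/(4k)$. These rounds contribute error at most
$$\frac{1-3/(4k)}{1-1/(4k)}\,\varepsilon\le\Big(1-\frac1{2k}\Big)\varepsilon.$$
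Round $R$ is entered with probability at most $2^{-R}$, and $D(\cdot,\frac12)\le1$ by convexity. It contributes at most $\ell2^{-R}\le\varepsilon/(2k)$. Thus (2) holds.

**Queries.** The blocks occupy fixed positions, so any string contains at most $R$ complete blocks. If none of them equals $\sigma$, the answer to a query at that string does not depend on $\sigma$. Call this the null answer.

Draw $\sigma$ uniformly, and run the algorithm using null answers. Its queries and output contain at most $R(Q+1)$ blocks, which are independent of $\sigma$. Unless one of them equals $\sigma$, the real run is identical and returns reward zero. The average success probability is therefore at most $R(Q+1)A^{-\ell}$. Some $\sigma$ attains at most this average, and (6) completes the proof. ∎

## B Proofs from Section 3

**Proof of Proposition 3.1.** We bound $\Psi(k)$ for $1\le k\le\log_AC$. Each row then follows by solving $\Psi(k)\le C\varepsilon$. Throughout, $v\ge2u$.

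*Classification.* We have $d(u,v)=0$ for $v\le\frac12$. Taking $u=1/C$ gives $\Psi(k)=0$ whenever $A^k\le C/2$.

*Powers, including square loss.* Choosing $s=u$ gives $d(u,v)\le v^{q-1}$. Replacing the denominator $u$ by $v$ gives
$$d(u,v)\ge2^{1-q}(v-u)^q/v\ge2^{1-2q}v^{q-1}.$$
Summing a geometric series, $\Psi(k)$ is within constants depending on $q$ of $(A^k/C)^{q-1}$.

*Absolute and Hellinger error.* Direct minimization gives $d(u,v)=1-u/v$ and $d(u,v)=1-2\sqrt{uv}/(u+v)$, respectively. Since $\sum_{i\ge1}2A^{-i/2}<5$, both satisfy
$$k-5\le\Psi(k)\le k.\tag{8}$$

*Log loss.* Choosing $s=u$ gives $d(u,v)\le\ln(v/u)$. In the other direction, $D(v,s)\ge v\ln(v/s)-v+s$, so
$$d(u,v)\ge\inf_{s>0}\Big\{\ln\frac{uv}{s^2}-2+\frac su+\frac sv\Big\}=\ln\frac{(u+v)^2}{4uv}\ge\ln\frac vu-2\ln A.$$
Therefore $\frac12k(k-3)\ln A\le\Psi(k)\le\frac12k(k+1)\ln A$.

*Relative square error.* The minimizer is $s=\sqrt{uv}$, which gives $d(u,v)=2\sqrt{v/u}+2\sqrt{u/v}-4$. Hence $2A^{k/2}-4\le\Psi(k)\le7A^{k/2}$. ∎

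## C Proofs from Section 4

For a prefix $z$ of length $j$, define its population rank
$$\tau(z)=\mathbb P_{y\sim\pi_{\rm ref}}\big[\widehat V(y_{1:j})\ge\widehat V(z)\big].$$
Fix $1\le k\le L$. A correct response $y$ in the support of $\pi_{\rm ref}$ is *visible* if, for every $0\le h<H$, some $j\in I_h$ satisfies
$$C\,V(y_{1:h})\,\tau(y_{1:j})\le2A^k.\tag{9}$$

### C.1 Hiding a Response Requires a Blackout

**Lemma C.1.** If $\Psi(k)>0$, then $\pi^\star(\text{not visible})\le C\varepsilon/\Psi(k)$.

**Proof.** For $1\le j<H$, abbreviate $V_j=V(y_{1:j})$ and $\widehat V_j=\widehat V(y_{1:j})$. Let
$$O_j=\mathbb E_{\pi_{\rm ref}}\big[D(V_j,\widehat V_j)\,\mathbf 1\{\widehat V_j>V_j\}\big]$$
be the error due to overestimates at step $j$. Charge each correct response
$$c_j(y)=C\,O_j+\frac{D(V_j,\widehat V_j)}{V_j}\,\mathbf 1\{\widehat V_j<V_j\}.$$
By (1), the second term has mean $C\,\mathbb E_{\pi_{\rm ref}}[D(V_j,\widehat V_j)\mathbf 1\{\widehat V_j<V_j\}]$ under $\pi^\star$. Hence
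$$\mathbb E_{\pi^\star}\sum_jc_j(y)\le C\varepsilon.\tag{10}$$

We claim that
$$0<u\le v\le V_j\quad\text{and}\quad\tau(y_{1:j})\ge\frac2{Cu}\qquad\Longrightarrow\qquad c_j(y)\ge d(u,v).\tag{11}$$
Let $s$ be the point of $[u,v]$ closest to $\widehat V_j$. We bound the two terms of $c_j$ separately.

*The second term is at least $D(v,s)/v$.* This is trivial if $s=v$. Otherwise $\widehat V_j\le s<v\le V_j$. Monotonicity in the score and Lemma A.1(a) give
$$\frac{D(V_j,\widehat V_j)}{V_j}\ge\frac{D(V_j,s)}{V_j}\ge\frac{D(v,s)}v.$$

*The first term is at least $D(u,s)/u$.* This is trivial if $s=u$. Otherwise $\widehat V_j\ge s>u$, so the length-$j$ prefixes with score at least $s$ have base mass at least $2/(Cu)$. The mean value at step $j$ is $1/C$, so the prefixes with value above $u$ have mass at most $1/(Cu)$. Thus a set of mass at least $1/(Cu)$ has value at most $u$ and score at least $s$. Each of its members is an overestimate, with error at least $D(u,s)$ by monotonicity and Lemma A.1(b). This gives $C\,O_j\ge D(u,s)/u$ and proves (11).

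Now suppose $y$ is not visible. Choose $h$ at which (9) fails for all $j\in I_h$, and put $u=V(y_{1:h})A^{-k}\le A^{-k}$. Then $\tau(y_{1:j})>2/(Cu)$ for all $j\in I_h$. Since $\tau\le1$, this implies $u>2/C$. Assumption 2.1 gives $V(y_{1:h})\le A^h/C$, so $h>k$.

For $i=1,\dots,k$, the step $j=h-k+i$ lies in $I_h$, because $k\le L$. Assumption 2.1 gives $V_j\ge uA^i$. By (11),
$$\sum_jc_j(y)\ge\sum_{i=1}^kd(u,uA^i)\ge\Psi(k).$$
Markov's inequality and (10) complete the proof. ∎

### C.2 The Particles Retain Visible Responses

Let $\widehat\mu_h=\sum_iw_i\delta_{z^i}$ be the weighted population at length $h$, and let $\mathcal F_h$ be the history up to that point. For any function $f$, the resampling rule gives
$$\mathbb E[\widehat\mu_{h+1}(f)\mid\mathcal F_h]=\sum_iw_i\,\mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid z^i)}f(z^ia).\tag{12}$$
By induction,
$$\mathbb E\,\widehat\mu_h(f)=\mathbb E_{\pi_{\rm ref}}f(y_{1:h}).\tag{13}$$

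The next lemma allows the minimum defining $t_i$ to range over $M$ PRMs, as in Section 4.3. Visibility refers to any one of them and its binary reward, whose coverage is $C\le\bar C$.

**Lemma C.2.** Let $E$ be a set of visible responses with $\pi_{\rm ref}(E)\ge\theta/C$, where $\theta>0$. Then
$$\mathbb P\Big[\widehat\mu_H(E)<\tfrac12\pi_{\rm ref}(E)\Big]\le\frac{48\,M\iota HA^{k+1}}{\theta N}.$$

**Proof.** *Step 1: the normalizer.* Fix a PRM and $j\in I_h$, and sort the particles by decreasing score at step $j$. Each particle's rank is at least the cumulative weight up to and including it. Therefore
$$\sum_i\frac{w_i}{W/\bar C+\text{rank}_i}\le\int_0^W\frac{dx}{W/\bar C+x}=\ln(1+\bar C).$$
Summing over the at most $ML$ choices gives $S\le\bar S:=ML\ln(1+\bar C)$.

*Step 2: empirical ranks.* Let $g_0=\lceil\log_2C\rceil$. For $j\in I_h$ and $0\le g\le g_0$, let $U_{j,g}$ be the set of length-$h$ prefixes $z$ with $\tau(z_{1:j})\le2^{-g}$. Its base probability is at most $2^{-g}$, as one sees by considering its lowest-scoring member at step $j$. Define
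$$Y_h=\sum_{j\in I_h}\sum_{g=0}^{g_0}2^g\,\widehat\mu_h(U_{j,g}).$$
Then $W\le Y_h$, and (13) gives $\mathbb EY_h\le L(2+\log_2C)$.

Fix a particle $i$ and $j\in I_h$, and write $\tau=\tau(z^i_{1:j})$. Choose the largest $g\le g_0$ with $\tau\le2^{-g}$. Then $2^{-g}\le\max\{2\tau,1/C\}$. Every particle that scored at least as well as particle $i$ at step $j$ lies in $U_{j,g}$. Hence
$$t_i\le W/\bar C+2^{-g}Y_h\le2Y_h(\tau+1/C).$$
If $z^i$ is a prefix of a visible response, choosing $j$ as in (9) yields
$$t_iV(z^i)\le\frac{2Y_h(2A^k+1)}C\le\frac{8A^kY_h}C.\tag{14}$$

*Step 3: a stopped martingale.* Let $f(z)=\pi_{\rm ref}(E\mid z)/\pi_{\rm ref}(E)$ and $X_h=\widehat\mu_h(f)$. By (12), $X_h$ is a nonnegative martingale with $X_0=1$.

Given $\mathcal F_h$, the variable $X_{h+1}$ is a sum of $N$ independent terms of the form $St_if(z^ia)/N$. Such a term vanishes unless $z^i$ is a prefix of a visible response. Also $f(z^ia)\le CAV(z^i)/\theta$. By (14), every term is at most
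$$b_h=\frac{8\bar SA^{k+1}Y_h}{\theta N}.$$
It follows that $\mathrm{Var}(X_{h+1}\mid\mathcal F_h)\le b_hX_h$.

Let $T$ be the first $h$ with $|X_h-1|>\frac12$, or $H$ if there is none. For $h<T$ we have $X_h\le\frac32$, so orthogonality of martingale increments gives
$$\mathbb E(X_T-1)^2\le\frac32\sum_{h<H}\mathbb Eb_h.$$
If $X_H<\frac12$, then $|X_T-1|>\frac12$. Chebyshev's inequality now gives
$$\mathbb P\big[X_H<\tfrac12\big]\le6\sum_{h<H}\mathbb Eb_h\le\frac{48\,M\iota HA^{k+1}}{\theta N}.\qquad∎$$

### C.3 Proof of Theorem 4.1

Let $\theta=1-C\varepsilon/\Psi(k)$. If $k>L$ or $8C\varepsilon_{\rm RM}^2>\theta$, the right side of (3) exceeds one. Assume neither holds.

The rule $\widehat r\ge\frac12$ misclassifies base mass at most $4\varepsilon_{\rm RM}^2$. Let $E$ be the set of visible responses that it accepts. By Lemma C.1,
$$\pi_{\rm ref}(E)\ge\theta/C-4\varepsilon_{\rm RM}^2\ge\theta/(2C).$$
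By Lemma C.2 with $M=1$, we have $\widehat\mu_H(E)\ge\theta/(4C)$ except with probability $96\iota HA^{k+1}/(\theta N)$.

Let $F$ be the set of accepted incorrect responses. On the preceding event, the conditional probability of an incorrect output is at most $(4C/\theta)\,\widehat\mu_H(F)$. By (13), this has expectation at most $16C\varepsilon_{\rm RM}^2/\theta$, which proves (3).

For (4), take $k=k^\star+2$. By definition, $\Psi(k-1)>C\varepsilon$. Lemma A.1(c) gives $\Psi(k)\ge\frac k{k-1}\Psi(k-1)$, so $\theta\ge1/k$. ∎

### C.4 Proof of Theorem 4.3

Log-loss error dominates Hellinger error pointwise, so it suffices to treat the latter. Let $P_\lambda=\pi_{\rm ref}(r^\star\ge\lambda)$, and let $\lambda_0$ be the largest threshold with $P_{\lambda_0}\ge\Delta^2/C$. There are $M\le2/\Delta$ thresholds.

**The particles retain each relevant upper tail.** For $\lambda\le\lambda_0$, the threshold reward has coverage $1/P_\lambda\le\bar C$, and $\varepsilon/P_\lambda\le1$. Take $k=7$, which is at most $L$ by our choice of $N$. We have $\Psi(7)\ge2$, either by (8) or because $\Psi(7)=\infty$.

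Lemma C.1 shows that at least half of the mass of $\{r^\star\ge\lambda\}$ is visible. By Lemma C.2 and a union bound,
$$\widehat\mu_H(r^\star\ge\lambda)\ge P_\lambda/4\qquad\text{for all thresholds }\lambda\le\lambda_0,\tag{15}$$
except with probability $96M^2\iota HA^8/N\le\Delta$.

**Moving the comparator onto the particles.** Define $\bar r(y)=\min\{\lambda_0,\Delta\lfloor r^\star(y)/\Delta\rfloor\}$. By Cauchy–Schwarz,
$$\pi(r^\star\ge\lambda_0+\Delta)\le\sqrt{C\,\pi_{\rm ref}(r^\star\ge\lambda_0+\Delta)}\le\Delta.$$
Hence $\mathbb E_\pi\bar r\ge J(\pi)-2\Delta$.

Assume (15). Sort responses by decreasing $\bar r$ and particles by decreasing $r^\star$. In this order, distribute the masses $\pi_{\rm ref}(y)$ among the particles, giving particle $i$ capacity $4w_i$. By (15), all the mass fits, and mass from $y$ goes only to particles with $r^\star(z^i)\ge\bar r(y)$.

Let $K(i\mid y)$ be the resulting Markov kernel, and put $p_i=\sum_y\pi(y)K(i\mid y)$. Then $\sum_ip_ir^\star(z^i)\ge J(\pi)-2\Delta$. Cauchy–Schwarz gives
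$$p_i^2\le4w_i\sum_y\frac{\pi(y)^2}{\pi_{\rm ref}(y)}K(i\mid y),$$
so $\chi(p):=\sum_ip_i^2/w_i\le4C$.

**Pessimistic selection.** This step follows Huang et al. (2025). Let $e_i=\widehat r(z^i)-r^\star(z^i)$. For any probability vector $p'$, the AM–GM inequality gives
$$\sum_ip'_i|e_i|\le\frac\beta2\chi(p')+\frac1{2\beta}\sum_iw_ie_i^2.$$
Apply this to $p$ and $\widehat p$, and use the optimality of $\widehat p$ in (5). We obtain
$$\sum_i(p_i-\widehat p_i)\,r^\star(z^i)\le\beta\chi(p)+\frac1\beta\sum_iw_ie_i^2.$$
By (13), the last sum has mean $\varepsilon_{\rm RM}^2$. Including the failure probability of (15), the regret is at most
$$2\Delta+4\beta C+\varepsilon_{\rm RM}^2/\beta+\Delta\le8\Delta.\qquad∎$$

## D Proofs from Section 5

**Proof of Theorem 5.1, part 1.** We use the standard exponential-moment argument for maximum likelihood (Zhang, 2006). Fix $V'\in\mathcal V$, and let $\bar\varepsilon$ be its Hellinger error averaged over prompts. On one example, let $Z_h$ be the log loss of $V'$ minus that of $V$ at step $h$. Given the prefix, the reward is Bernoulli with mean $V_h$. Therefore
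$$\mathbb Ee^{-Z_h/2}=\mathbb E\Big[\sqrt{V_hV'_h}+\sqrt{(1-V_h)(1-V'_h)}\Big]\le1-\tfrac12\mathbb E\big(\sqrt{V_h}-\sqrt{V'_h}\big)^2.$$
By Jensen's inequality,
$$\mathbb E\exp\Big(-\frac1{2(H-1)}\sum_hZ_h\Big)\le e^{-\bar\varepsilon/(2H)}.$$

The probability that $V'$ has empirical loss no larger than that of $V$ is thus at most $e^{-n\bar\varepsilon/(2H)}$. By a union bound, with probability at least $1-\delta$, the fitted model has
$$\bar\varepsilon\le2H\ln(|\mathcal V|/\delta)/n\le\delta/C.$$
By Markov's inequality, its error is at most $1/C$ outside a set of prompts of probability $\delta$. Now apply (3) with $k=7$, using $\Psi(7)\ge2$. ∎

**Proof of Theorem 5.1, part 2.** As in Foster and Krishnamurthy (2021), noise on one prompt causes a mistake on another.

On the first prompt, use the instance of Theorem 2.5 for square loss with $\varepsilon=c/(Hn)$, where $c\in(0,1)$ is an absolute constant chosen below. The horizon condition holds when $c_1$ is large enough. On the second prompt, let the reward be a fair coin determined by the last token, so that every proper prefix has value $\frac12$.

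Let $\mathcal V=\{V,V'\}$. On the first prompt, $V'$ is the PRM from Theorem 2.5. On the second, it equals $\frac12+n^{-1/2}$ at step one and $\frac12$ elsewhere. Write the empirical square loss of $V'$ minus that of $V$ as $\Sigma_1+\Sigma_2$, split by prompt.

Each example from the second prompt contributes $1/n\pm n^{-1/2}$, with a fair sign. Thus
$$\Sigma_2\le1+n^{-1/2}\sum_{i=1}^n\xi_i,$$
where the $\xi_i\in\{0,\pm1\}$ are i.i.d. with mean zero and variance $\frac12$. By the central limit theorem, there is an absolute constant $c_0>0$ such that $\mathbb P[\Sigma_2\le-1]\ge2c_0$ for all sufficiently large $n$.

An example from the first prompt contributes $\sum_h(V'_h-V_h)(V'_h+V_h-2r^\star)$. This has mean in $[0,\varepsilon]$ and, by Cauchy–Schwarz, second moment at most $4H\varepsilon$. Hence
$$\mathbb E\Sigma_1^2\le4Hn\varepsilon+(n\varepsilon)^2\le5c.$$
Choosing $c=c_0/5$ gives $\mathbb P[\Sigma_1\ge1]\le c_0$.

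Least squares therefore selects $V'$ with probability at least $c_0$. For square loss, Appendix B gives $\Psi(k)\le2A^k/C$ whenever $A^k\le C$, so $\mathsf B\ge\min\{C,C^2\varepsilon/2\}/A$. Substituting this into Theorem 2.5 proves the claim. ∎
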